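# K-Means-Type Algorithms: A Classification of the Metrics Whose Local Minima Withstand Single Transfers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A clustering that cannot be improved by transferring one pattern is a local minimum of the concave reduced function of Selim and Ismail. We determine when the converse holds. Let the dissimilarity be ρ(x − z), where ρ is convex, vanishes at the origin, and is positive elsewhere. The converse holds for all data if and only if ρ is, up to a linear change of coordinates, a rectilinear sum of Chebyshev, range (tropical), and total variation norms. For every other such ρ and every number k ≥ 2 of clusters, it fails on an open set of data. The proof classifies the centrally symmetric polytopes whose vertices lie on at most three equally spaced translates of each hyperplane spanned by edge directions.**

***Index Terms*—Cluster analysis, Fermat–Weber problem, Hartigan's method, K-means algorithm, local optimality, polyhedral norms.**

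## I. Introduction

Two kinds of iteration are commonly used to minimize a clustering criterion. A K-means-type algorithm alternately assigns the patterns to their nearest centers and recomputes the centers. A transfer method, such as Hartigan's [1], moves one pattern at a time and allows for the resulting motion of the centers.

Selim and Ismail [2] related the two through a concave function F of the membership matrix. Their Theorem 12 states that a clustering admitting no improving transfer is a local minimum of F. They also bounded the change caused by a transfer in terms of the current centers [2, inequality (11)]. They did not ask for which metrics the implication can be reversed or the bound attained.

Later comparisons have mostly concerned the quadratic metric. There, transfers can improve clusterings at which K-means stops [3], and in high dimension the difference is drastic [4]. Li, Metel, and Takeda [5] treat Bregman divergences. They distinguish local minima of F ("C-local") from transfer optima ("D-local") and give an algorithm for each. They also show that Lemma 7 of [2] is incorrect; we do not use it.

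The center of a single cluster under a norm has been studied in location theory, and we use its standard description by faces of the dual ball [6], [7]. For the rectilinear norm, the behavior of the median when a pattern is added is elementary. For the Chebyshev and tropical norms there are network flow formulations [8], [9], whose integrality is closely related to our sufficiency result for those norms. To our knowledge, no earlier work determines the metrics for which the two kinds of optimality agree.

This paper gives the complete list among convex translation-invariant dissimilarities, for unweighted patterns and unconstrained centers. In every dimension the list is generated by three families of norms. For these norms, a K-means-type algorithm needs only a suitable choice among optimal centers to escape from any clustering that a transfer improves. For all other dissimilarities in the class, there are data on which no choice helps.

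Section II fixes the notation. Section III gives a geometric condition that is sufficient, and Section IV proves it necessary. Sections V and VI find all norms satisfying it. The main theorem is assembled in Section VII, and Section VIII concludes.

## II. Formulation of the Problem

Throughout, $\rho:\mathbb R^n\to\mathbb R$ is convex, $\rho(0)=0$, and $\rho>0$ elsewhere. In particular, $\rho(y)\to\infty$ as $y\to\infty$. For patterns $x_1,\dots,x_m$, not necessarily distinct, and $k\ge2$, put

$$f(W,Z)=\sum_{i=1}^k\sum_{j=1}^m w_{ij}\,\rho(x_j-z_i),\qquad F(W)=\min_{Z\in\mathbb R^{nk}}f(W,Z).$$

Here $W$ ranges over the polytope $S$ of nonnegative $k\times m$ matrices with unit column sums. Let $A(W)$ be the set of minimizing $Z$. The pair $(W,Z)$ is a *partial optimal solution* if $Z\in A(W)$ and $W$ minimizes $f(\cdot,Z)$.

The extreme points of $S$ are the clusterings. Two of them are adjacent when they differ by the transfer of one pattern.

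*Definition 1:* A clustering is *transfer optimal* if no adjacent clustering has a smaller value of $F$.

A clustering and its neighbors span a neighborhood of it in $S$, and $F$ is concave. Hence a transfer optimal clustering is a local minimum of $F$ [2], [5].

For a finite multiset $C$, let $\varphi(C)=\min_z\sum_{x\in C}\rho(x-z)$, and let $M(C)$ be the set of minimizers. Write $C+x$ for $C$ with the pattern $x$ added.

*Definition 2:* The function $\rho$ has the *common center property* if $M(C)\cap M(C+x)\neq\emptyset$ for all $C$ and $x$.

*Lemma 1:* If $\rho$ has the common center property, then $F$ is affine on every edge of $S$. If $W'$ is obtained from $W$ by transferring $x$ from cluster $C_1$ to cluster $C_2$, then

$$F(W')-F(W)=\min_{z\in M(C_2)}\rho(x-z)-\max_{z\in M(C_1)}\rho(x-z).\tag{1}$$

*Proof:* A common center of $C$ and $C+x$ is optimal when $x$ has any weight in $[0,1]$. The optimal cost is therefore affine in that weight. Apply this to the two clusters that change along an edge.

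Next, $\varphi(C+x)-\varphi(C)$ is at most $\rho(x-z)$ for $z\in M(C)$, and at least $\rho(x-z)$ for $z\in M(C+x)$. Equality holds at a common center. Taking $C=C_2$ and then $C=C_1-x$ gives (1). ∎

*Definition 3:* The *basic norms* of dimension $d$ are:

1. the *Chebyshev norm* $\max_i|y_i|$ on $\mathbb R^d$;
2. the *range norm* $\max_i y_i-\min_i y_i$ on $\mathbb R^{d+1}$ modulo constant vectors;
3. the *total variation norm* $\sum_i|y_i|$ on $\{y\in\mathbb R^{d+1}:\sum_i y_i=0\}$.

Linearly isometric norms are identified. A *rectilinear sum* of norms is the norm $\sum_s\|y^{(s)}\|_s$ on the direct sum of their spaces.

The next section shows that rectilinear sums of basic norms have the common center property.

## III. A Sufficient Condition

Let $\rho=\|\cdot\|$ be a norm, and let $B$ be the unit ball of the dual space $V$. We regard $y\in\mathbb R^n$ as a functional on $V$, so that $\|y\|=\max_{v\in B}y(v)$. The face $G(y)$ on which the maximum is attained is the subdifferential of the norm at $y$. In particular, $G(0)=B$.

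When $B$ is a polytope, an *edge vector* is a difference of adjacent vertices. A nonzero functional is *critical* if its kernel is spanned by edge vectors. Completing a basis gives a fact that we use often: if $H$ is spanned by edge vectors and $u\notin H$, then some critical functional vanishes on $H$ but not on $u$. The same holds within the direction space of a face.

*Definition 4:* A norm satisfies the *level condition* (L) if $B$ is a polytope and

$$y(v)\in\{0,\pm\|y\|\}\quad\text{for every critical }y\text{ and every vertex }v.$$

Hyperplanes spanned by edge directions play a similar role in discrete convexity [10].

*Lemma 2:* A rectilinear sum satisfies (L) if and only if its summands do. The basic norms satisfy (L).

*Proof:* The dual ball of a rectilinear sum is the product of the dual balls. Its critical functionals are those of the factors, extended by zero. This proves the first statement.

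For the second, let $\delta_i$ denote the unit vectors. A critical $y$ is determined up to scale by the edge vectors that it annihilates.

For the Chebyshev norm, the vertices are $\pm\delta_i$ and the edge vectors have the form $\pm\delta_i\pm\delta_j$. Keeping only the entries of $y$ of largest modulus gives a vector that annihilates these edge vectors whenever $y$ does. So all nonzero entries of a critical $y$ have the same modulus.

For the range norm, $B=\Delta-\Delta$ with $\Delta=\operatorname{conv}\{\delta_i\}$. Its vertices and edge directions are the $\delta_i-\delta_j$. Comparing $y$ with the indicator of its largest entries shows that a critical $y$ has only two distinct entries.

For the total variation norm, $B$ is the image of $[-1,1]^{d+1}$ modulo constants, and the edge directions are the $\delta_i$. A critical $y$ has exactly two nonzero entries, $t$ and $-t$. Its values on sign vectors are $0$ and $\pm2t$.

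In each case (L) follows. ∎

*Lemma 3:* Condition (L) implies the common center property.

*Proof:* Let $z$ minimize $\psi_{1/2}$, where

$$\psi_\varepsilon(z)=\sum_{x_j\in C}\|z-x_j\|+\varepsilon\|z-x\|.$$

The derivative of $\psi_\varepsilon$ at $z$ in direction $y$ is $\alpha(y)+\varepsilon\beta(y)$, where

$$\alpha(y)=\sum_{x_j\in C}\max_{G(z-x_j)}y,\qquad \beta(y)=\max_{G(z-x)}y.$$

The hyperplanes $\{y:y(p)=0\}$, for edge vectors $p$, cut $\mathbb R^n$ into pointed cones. On each cone $\alpha$ and $\beta$ are linear, and the extreme rays are critical.

For critical $y$ of norm one, $\alpha(y)$ is an integer and $\beta(y)\in\{0,\pm1\}$. Hence $\alpha+\beta/2\ge0$ forces both $\alpha\ge0$ and $\alpha+\beta\ge0$. These inequalities extend to all $y$ by linearity on the cones. Thus $z$ minimizes both $\psi_0$ and $\psi_1$. ∎

We now turn to the converse.

## IV. Necessity of the Level Condition

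*Lemma 4:* If $\rho$ is not a norm satisfying (L), there are a multiset $C$ and points $x,x'$ such that $M(C)=\{0\}$,

$$\varphi(C+x)-\varphi(C)<\rho(x-x')<\rho(x),\tag{2}$$

and $\rho(x_j)<\rho(x_j-x')$ for all $x_j\in C$.

*Proof:* Suppose first that $\rho$ is not a norm. If $\rho(x)\le\rho(-z)+\rho(x-z)$ held for all $x$ and $z$, then $\rho$ would be symmetric (take $z=x$) and subadditive. By convexity it would be homogeneous, and hence a norm. So $\varphi(\{0,x\})<\rho(x)$ for some $x$. Take $C=\{0\}$ and $x'=\eta x$ with $\eta>0$ small.

Now let $\rho$ be a norm, and put $K(C)=\sum_{x_j\in C}G(x_j)$. Then $0\in M(C)$ if and only if $0\in K(C)$. Moreover, $M(C)=\{0\}$ if $0$ is interior to $K(C)$. Any finite sum of exposed faces occurs as some $K(C)$. We find $C$ and $x\ne0$ with

$$0\in\operatorname{int}K(C),\qquad 0\notin K(C)+G(x).\tag{3}$$

*Case 1: $B$ is not a polytope.* By Straszewicz's theorem, $B$ is the closed convex hull of its exposed points [11, Sec. 18]. There are therefore infinitely many of them, and the additive group they generate contains some $u\ne0$ interior to $B$. By symmetry, $u$ is a sum of exposed points, so we can take $K(C)=B+u$. Since $u+B\not\subset B$, some exposed point $v$ has $u+v\notin B$. Take $G(x)=\{v\}$.

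*Case 2: $B$ is a polytope.* There are a critical $y$ of norm one and a vertex $v$ with $0<y(v)<1$. Choose edges $E_1,\dots,E_{n-1}$ whose directions span $\ker y$, and take

$$K(C)=B+v+\nu\sum_i(E_i-E_i)$$

with $\nu$ a large integer. Some interior point of $B+v$ lies in $\ker y$, so $0$ is interior to $K(C)$. Take $G(x)=\{v'\}$, where $v'$ is a vertex with $y(v')=1$. The minimum of $y$ on $K(C)+v'$ is $y(v)>0$.

In both cases (3) is unchanged when $x$ is scaled up, so assume $\|x\|\ge2\max_j\|x_j\|$. Since $0\notin M(C+x)$, we have $\varphi(C+x)-\varphi(C)<\|x\|$. The point $x'=(2-\eta)x$, with $\eta>0$ small, has the required properties. ∎

*Theorem 5:* Suppose that $\rho$ is not a norm satisfying (L), and let $k\ge2$. For some $m$, there are a clustering $W$ and a nonempty open set of pattern lists in $\mathbb R^{nm}$ on which:

1. $W$ is the unique minimizer of $f(\cdot,Z)$ for every $Z\in A(W)$;
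2. $W$ is a strict local minimum of $F$;
3. $W$ is not transfer optimal.

*Proof:* Use Lemma 4. The first cluster is $C$, and the second consists of $x$ and $\nu$ copies of $x'$. The other clusters are singletons, far from each other and from these points.

As $\nu\to\infty$, all optimal centers of the second cluster tend to $x'$, and its cost tends to $\rho(x-x')$. So for large $\nu$, every pattern is strictly nearest to its own center, for every $Z\in A(W)$. By (2), transferring $x$ to the first cluster strictly lowers $F$.

All clusters are nonempty, so optimal centers stay bounded under small changes of the patterns and of $W$. Their limits are optimal centers of the unchanged problem. The strict inequalities above therefore persist. In particular, for $W'\ne W$ near $W$ and $Z'\in A(W')$,

$$F(W')=f(W',Z')>f(W,Z')\ge F(W).\qquad∎$$

It remains to find all norms satisfying (L).

## V. Faces of the Dual Ball

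Let $E$ be the set of edge vectors of the polytope $B$. We need two general lemmas. The first is a form of the usual exchange argument for matroid connectivity.

*Lemma 6:* Let $E'$ be a finite spanning set of a vector space, and let $X,X'$ be subspaces. Suppose that every hyperplane spanned by members of $E'$ contains $X$ or $X'$. Then the space is a direct sum $U_1\oplus U_2$ with $E'\subset U_1\cup U_2$, $X\subset U_1$, and $X'\subset U_2$.

*Proof:* For any basis chosen from $E'$, the coordinate supports of $X$ and $X'$ are disjoint. Join two basis elements if some member of $E'$ has nonzero coordinates on both. If no path joins the two supports, the components of this graph give the splitting.

Otherwise choose a basis and a path $b_0,\dots,b_s$ from the support of $X$ to that of $X'$, with $s$ as small as possible. Replace $b_0$ by a vector joining $b_0$ and $b_1$. This puts $b_1$ in the support of $X$. The members of $X'$ and the vectors making the later links have zero $b_0$-coordinate, by minimality, so their coordinates do not change. We obtain a shorter path, a contradiction. ∎

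*Lemma 7:* Let $E\subset U_1\cup U_2$ for subspaces $U_1,U_2$. If $\eta$ vanishes on $U_2$ and $\zeta$ vanishes on $U_1$, then for all $y$,

$$\|y+\eta+\zeta\|+\|y\|=\|y+\eta\|+\|y+\zeta\|.$$

*Proof:* The value of $y+s\eta+t\zeta$ on an edge vector depends on at most one of $s,t$. Hence $\|y+s\eta+t\zeta\|$ is affine on each cell of a rectangular grid in $[0,1]^2$. Its mixed difference over each cell is zero. Sum over the cells. ∎

Call a norm *irreducible* if it is not a nontrivial rectilinear sum. **In the rest of this section and in the next, the norm is irreducible and satisfies (L).**

By Lemma 7 with $y=0$, the set $E$ does not lie in the union of two nonzero complementary subspaces. Lemma 6 then gives:

(★) For any two nonzero vectors of $V$, some critical functional is nonzero on both.

Let $U\ne0$ be the direction space of a face. A *complement* will mean a subspace complementary to $U$ and spanned by edge vectors. By (★), no nonzero vector lies in every complement.

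If a functional on $U$ has its kernel spanned by edge vectors, its extension by zero on a complement is critical. If it takes three values on the vertices of the face, then (L) says that the extension vanishes on the middle level.

*Lemma 8:* Every proper two-dimensional face is a triangle or a parallelogram.

*Proof:* Any other polygon $G$ has two nonparallel edges, each determining at least three parallel lines through vertices. By (L), there are exactly three in each case. For every complement $\Phi$, the point $\Phi\cap\operatorname{aff}G$ lies on both middle lines. Thus one point lies in every complement. It is nonzero because $G$ is a proper face, a contradiction. ∎

Now let $v$ be a vertex of a face $G$, possibly $B$ itself, with direction space $U$. Let $N$ be the set of edge vectors leaving $v$ in $G$. A hyperplane of $U$ is *cutting* if it is spanned by members of $N$ and has members of $N$ strictly on both sides.

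*Lemma 9:* Suppose that the facets of $G$ are simple, that $|N|>\dim G$, and that some $e\ne0$ lies in every cutting hyperplane. Then the cutting hyperplanes intersect in $\mathbb Re$. After possibly changing the sign of $e$, the set $N$ splits into at least two disjoint *groups* $I$, each of size at least two, with

$$e=\sum_{p\in I}c_p\,p,\qquad c_p>0.\tag{4}$$

The differences of the expressions (4) generate all linear relations among $N$.

*Proof:* Let $Q\subset N$ be a circuit, that is, a minimal dependent set. Write its relation as

$$\sum_{p\in Q^+}a_pp=\sum_{p\in Q^-}a_pp=:u,\qquad a_p>0.$$

The members of $N$ are the extreme rays of a pointed cone. So each side has at least two members, and $u\ne0$.

The facets of $G$ are simple, so no facet of the cone contains $Q$. Consequently $u$ is interior to the cone, and every hyperplane spanned by members of $N$ that contains $Q$ is cutting. It follows that $e=\sum_{p\in Q}b_pp$ for some coefficients $b_p$.

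For $p,q$ on the same side of $Q$, choose a spanned hyperplane containing $Q\setminus\{p,q\}$ but not $p$. It separates $p$ from $q$, so it contains $e$. This gives $b_p/a_p=b_q/a_q$. Hence $e$ is a multiple of $u$, which proves the first claim. Choose the sign of $e$ so that it lies in the cone. Then $e$ is a positive combination of each side of each circuit.

Fix a basis $N_0\subset N$, and let $I_0$ be the support of $e$ in it. For $q\in N\setminus N_0$, the circuit in $N_0\cup\{q\}$ has one side within $N_0$, and that side must be $I_0$. Call the other side $I_q$. The expressions for $e$ on $I_0$ and on the sets $I_q$ have positive coefficients, and their differences generate all relations.

For $q\ne q'$, the difference of the expressions on $I_q$ and $I_{q'}$ is a nonzero relation on $(N_0\setminus I_0)\cup\{q,q'\}$. This set becomes independent when $q'$ is deleted, so the support of the relation is a circuit. Its positive side lies in $I_q$ and has $e$ in its span, so it equals $I_q$. Likewise its negative side is $I_{q'}$. Thus the groups are disjoint.

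Finally, the interior vector $e$ is a strictly positive combination of all of $N$. Since all relations are supported on the groups, the groups cover $N$. ∎

The description of the relations has three immediate consequences.

- A subset of $N$ containing at most one group is independent. An expression for $e$ by independent members, with nonzero coefficients, is one of the expressions (4).
- A subset containing no group is the set of edges at $v$ of a proper face of $G$.
- A facet at $v$ omits one member of each group. Its functional, normalized to equal $1$ on $e$, equals $1/c_p$ on each omitted $p$ and vanishes on the rest of $N$.

*Lemma 10:* Every proper face of $B$ is simple.

*Proof:* Let $G$ be a nonsimple proper face of least dimension, and let $v$ be a nonsimple vertex of $G$. Note that $v\notin U$.

For each complement $\Phi$, the projection of $v$ onto $U$ along $\Phi$ lies in every cutting hyperplane, because $v$ is on the middle level. For some $\Phi$ this projection is nonzero. So Lemma 9 applies, and $v\in\mathbb Re+\Phi$ for every complement $\Phi$.

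Consider a hyperplane spanned by $e$ and edge vectors. If it does not contain $U$, it contains a complement, and hence it contains $v$. Lemma 6, applied in $V/\mathbb Re$, gives subspaces with

$$U_1+U_2=V,\quad U_1\cap U_2=\mathbb Re,\quad E\subset U_1\cup U_2,\quad U\subset U_1,\quad v\in U_2.$$

Take a critical functional that is nonzero on $e$. Its kernel is the direct sum of its intersections with $U_1$ and $U_2$. So the intersection $H$ with $U_2$ is a hyperplane of $U_2$ spanned by edge vectors. Write $v\in\tau e+H$.

By (★), another critical functional is nonzero on both $e$ and $v-\tau e$. In the same way it gives $H'$ with $v\in\tau'e+H'$, where $\tau'\ne\tau$. Interchanging the two if necessary, assume $\tau\ne0$. Also fix $\Phi_1$, spanned by edge vectors, with $U_1=U\oplus\Phi_1$.

Call a functional $y_0$ on $U$ *admissible* if $y_0(e)=1$ and its kernel is spanned by edge vectors. Let $y$ and $y'$ be its extensions by zero on $\Phi_1+H$ and on $\Phi_1+H'$. Both are critical, with $y(v)=\tau$ and $y'(v)=\tau'$. By (L), $\|y\|=|\tau|$.

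The difference $y'-y$ vanishes on $U_1$. Changing $y_0$ adds to both $y$ and $y'$ the same functional, which vanishes on $U_2$. By Lemma 7, $\kappa=\|y'\|$ is therefore independent of $y_0$.

Let $u$ be a vertex of $G$. Applying (L) to $y$ gives $y_0(u-v)\in\{0,-\tau,-2\tau\}$. Applying it to $y'$ puts the same number in $\{0,\pm\kappa\}$ if $\tau'=0$, and in $\{0,-\tau',-2\tau'\}$ otherwise. The two sets share at most one nonzero value. Hence there is $\gamma\ne0$ with

$$y_0(u-v)\in\{0,\gamma\}\quad\text{for all admissible }y_0\text{ and all vertices }u\text{ of }G.\tag{5}$$

The facet functionals at $v$ are admissible, so every $c_p$ equals $1/\gamma$. Take $p,p'$ in a group $I$ and $q$ in another group. A facet functional omitting $p$ and $q$ has value $2\gamma$ on $p+q$. By (5), the face spanned by $p,q$ is not a parallelogram. It is thus a triangle, and $p-q$ is an edge vector. The same holds for $p'-q$.

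Since $I\cup\{q\}$ is independent, some functional $y_0$ on $U$, with kernel spanned by edge vectors, vanishes on $p-q$, $p'-q$, and $I\setminus\{p,p'\}$, but not on $p$. Then $y_0(e)=2y_0(p)/\gamma$. After scaling, $y_0$ is admissible and $y_0(p)=\gamma/2$. This contradicts (5). ∎

In the next section we follow the groups from vertex to vertex.

## VI. Classification of the Irreducible Norms

Assume $n\ge3$ until Theorem 12. At a nonsimple vertex $v$ of $B$, condition (L) puts $v$ in every cutting hyperplane. Since the origin is interior to $B$, Lemma 9 applies with $e=-v$. At a simple vertex, all the edge vectors form a single group with the same properties. Thus for every vertex $v$ and every group $I$ at $v$,

$$-v=\sum_{p\in I}c_p\,p.$$

A facet functional with $y(v)=1$ that omits $p$ has $y(v+p)=1-1/c_p$. By (L), $c_p\in\{1,\tfrac12\}$.

Two edge vectors $p,q$ at $v$ span a two-dimensional face unless $\{p,q\}$ is a group. Call them *partners* if this face is a triangle. At the neighboring vertex $v+q$, the face has edge vectors $-q$ and $p^*$. Here $p^*=p-q$ for partners, and $p^*=p$ otherwise.

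In a proper face through $v$, use its edge vectors at $v$ as coordinate axes. We have:

(P) The sum of the coordinates along $q$ and along any set of partners of $q$ is at most $1$ on the face.

Indeed, the sum equals $1$ at $v+q$, and it does not increase along any of the edges $-q,p^*$ of the simple face there.

In particular, let $p,r$ be partners of $q$, and suppose that $\{p,q,r\}$ contains no group. By (P), $v+p+r$ is not in the face they span, so $p$ and $r$ are partners. We call this *transitivity*.

Next, let $I$ be a group at $v$ with $|I\setminus\{q\}|\ge2$. Substitution gives

$$-(v+q)=\sum_{p\in I\setminus\{q\}}c_p\,p^*+\lambda(-q),\qquad \lambda=1-{\sum}'c_p.\tag{6}$$

The primed sum runs over the partners of $q$ in $I$, and over $q$ itself if $q\in I$. The vectors on the right are independent edge vectors at $v+q$. So those with nonzero coefficients form a group there, and $\lambda\in\{0,\frac12,1\}$. We refer to (6) as *moving along $q$*.

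*Lemma 11:* If one coefficient in a group $I$ is $\frac12$, then all are, and no two members of $I$ are partners.

*Proof:* Let $c_p=\frac12$. Each facet functional at $v$ omitting $p$ equals $-1$ at $v+p$, so its facet contains $-v-p$. These facets intersect in the face spanned by $I\setminus\{p\}$. In that face, $-v-p$ has coordinates $2c_q$, for $q\in I\setminus\{p\}$.

By (P), every $c_q$ is $\frac12$, and no two members of $I\setminus\{p\}$ are partners. Any member of $I$ can now serve as $p$. This settles groups of size at least three, and a group of size two spans no two-dimensional face. ∎

*Theorem 12:* An irreducible norm satisfying (L) is a basic norm.

*Proof:* For $n=1$ there is nothing to prove. For $n=2$, condition (L) allows at most six vertices, and a parallelogram is reducible. So $B$ is a hexagon with consecutive vertices $a,b,c,-a,-b,-c$. By (L), $c$ is parallel to $b-a$ and $a$ is parallel to $c-b$. Thus $c=b-a$, which gives the range norm. Let $n\ge3$.

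*Case 1: some group has coefficients $\frac12$.* Choose a largest such group $I$, at a vertex $v$. Move along any $q\notin I$. The value $\lambda=1$ contradicts Lemma 11, and $\lambda=\frac12$ produces a larger group. So $q$ has exactly two partners in $I$.

Suppose $|I|\ge3$. By transitivity those two would be partners of each other, contrary to Lemma 11. Hence $I$ contains all edge vectors at $v$. Moving along $q\in I$ gives the group $(I\setminus\{q\})\cup\{-q\}$, to which the same reasoning applies. Since the graph of $B$ is connected, $E\subset I\cup(-I)$. This contradicts irreducibility.

So $I=\{p,p'\}$, and $p$ is a partner of every member of every other group $J$. Moving along $p$ gives $\sum_{q\in J}c_q\le1$. Thus every group at $v$ has two members with coefficients $\frac12$.

The neighbors of $v$ therefore form pairs $\pm u_2,\dots,\pm u_n$, where $v,u_2,\dots,u_n$ is a basis. In this basis, the tangent cones at $v$ and $-v$ are given by $\pm t_1+\sum_{i\ge2}|t_i|\le1$. Hence $B=\operatorname{conv}\{\pm v,\pm u_i\}$, and the norm is the Chebyshev norm.

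In the remaining cases all coefficients are $1$, and (6) gives three facts.

(a) An edge vector has no partner in its own group and at most one in any other group. This follows from $\lambda\ge0$.

(b) Every edge vector is a vertex of $B$. Indeed, moving along a member of a group of size at least three just deletes that member. Repeating this shows that $v+\sum_{q\in I\setminus\{p\}}q=-p$ is a vertex.

(c) An edge vector $q$ has a partner in all but at most one of the other groups. Indeed, each group without a partner yields a group at $v+q$ containing $-q$, and groups are disjoint.

*Case 2: all coefficients are $1$, and no face is a triangle.* A polytope whose two-dimensional faces are all centrally symmetric is a zonotope [12, Sec. 3.5]. So $B=\sum_i[-a_i/2,a_i/2]$ for pairwise nonparallel edge vectors $a_i$.

For critical $y$ of norm one we have $\sum_i|y(a_i)|=2$. By (b) and (L), each term is $0$ or $1$. Choose a basis among the $a_i$. Each coordinate functional is critical, so it is nonzero on exactly one generator outside the basis, with value $\pm1$.

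The generators outside the basis thus have disjoint supports. By irreducibility there is only one of them. After changes of sign, the generators are $a_0,\dots,a_n$ with $\sum_i a_i=0$. Then $\|y\|=\frac12\sum_i|y(a_i)|$ is the total variation norm.

*Case 3: all coefficients are $1$, and some face is a triangle.* We first prove the following.

*Claim:* If $p$ and $q$ are partners at a vertex $v$, then $p$ has a partner in every group other than its own.

Suppose that $p\in I_2$, $q\in I_3$, and a third group $I_1$ contains no partner of $p$. By transitivity it contains no partner of $q$. Put

$$J_1=I_1,\quad J_2=I_2\setminus\{p\},\quad J_3=I_3\setminus\{q\},\qquad a_1=v,\quad a_2=v+p,\quad a_3=v+q.$$

The union $J=J_1\cup J_2\cup J_3$ is independent, the sum of $J_i$ is $-a_i$, and each $a_i-a_j$ is an edge vector. By (a), neither $p$ nor $q$ has a partner in $J$. By (c), each member of each $J_i$ therefore has a partner in one of the other two sets.

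The following configuration cannot occur: distinct $g,g'\in J_i$ with partners $h\in J_j$ and $h'\in J_l$, where $\{i,j,l\}=\{1,2,3\}$. To see this, consider the edge vectors

$$g-h,\qquad g'-h',\qquad a_j-a_l,\qquad\text{and the members of }J\setminus\{g,g',h,h'\}.$$

They are annihilated by a functional equal to $1$ on $g,g',h,h'$ and to $0$ on the rest of $J$. So their span omits $g$, and some critical $y$ vanishes on them but not on $g$. Then $y(g)=y(h)=y(h')=y(g')$, whence $y(a_i)=-2y(g)\ne0$. Both $a_i$ and $g$ are vertices, so this violates (L).

Since $|J_1|\ge2$, the partners in $J$ of members of $J_1$ must all lie in one set, say $J_2$. By (a), at least two members of $J_2$ have partners in $J_1$. A member of $J_3$ has no partner in $J_1$, so it has one in $J_2$. This produces the excluded configuration with $i=2$, and the claim is proved.

Now let $p,q$ be partners, and suppose that the group $I$ of $p$ has at least three members. At $v+p$, the vector $-p$ is a partner of $q-p$ but has no partner in the group $I\setminus\{p\}$. This contradicts the claim. So every edge vector that has a partner lies in a group of size two.

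By the claim, all groups at $v$ have size two, so there are $n-1$ of them. By transitivity, they have representatives $p_1,\dots,p_{n-1}$ that are pairwise partners. Put $a_i=v+p_i$ for $i<n$, and $a_n=v$. These vectors form a basis.

The group of $p_i$ is $\{p_i,-a_i\}$. At the vertex $a_1$, the group of $a_n-a_1$ is $\{a_n-a_1,-a_n\}$. Setting $a_0=0$, we find that all $a_i-a_j$, for distinct $i,j\in\{0,\dots,n\}$, are edge vectors. By (b) they are vertices. So $B$ contains $R=\operatorname{conv}\{a_i-a_j\}$.

Every nonzero functional $y$ with values in $\{0,1\}$ on the basis is now critical, and it has norm one by (L). The inequalities $|y|\le1$ for these functionals define $R$. Hence $B=R$, and $\|y\|=\max_i y(a_i)-\min_i y(a_i)$ is the range norm. ∎

We can now answer the question posed in Section I.

## VII. Metrics and Transfer Optimality

*Theorem 13:* Let $\rho$ be convex on $\mathbb R^n$, zero at the origin, and positive elsewhere. Fix $k\ge2$. The following are equivalent.

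1. For all patterns, every clustering that is a local minimum of $F$ is transfer optimal.
2. For all patterns, $F$ is affine on every edge of $S$.
3. $\rho$ has the common center property.
4. $\rho$ is a norm satisfying (L).
5. $\rho$ is a rectilinear sum of Chebyshev, range, and total variation norms.

If these conditions fail, the first fails on a nonempty open set of data.

*Proof:* Decompose the norm into irreducible summands. Lemma 2 and Theorem 12 then give 4 ⇔ 5. Lemma 3 gives 4 ⇒ 3, and Lemma 1 gives 3 ⇒ 2. A function that is affine on an edge and locally minimal at one end is no smaller at the other end, so 2 ⇒ 1. Theorem 5 gives 1 ⇒ 4 and the last assertion. ∎

*Corollary 14:* For the norms of Theorem 13, a clustering $W$ is transfer optimal if and only if $(W,Z)$ is a partial optimal solution for every $Z\in A(W)$. In particular, a partial optimal solution with unique centers is transfer optimal.

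*Proof:* The centers of different clusters can be chosen independently, so this follows from (1). ∎

Thus, when a transfer improves $W$, the centers attaining the extrema in (1) make the ordinary assignment step strictly decrease $f$. With this choice at each stall, a K-means-type algorithm reaches a transfer optimal clustering in finitely many steps. Equation (1) also shows that, for these norms, the bound in [2, inequality (11)] is attained by suitable optimal centers.

Among the Minkowski metrics in dimension $n\ge2$, exactly the rectilinear and Chebyshev metrics qualify, since the others are not polyhedral. For the rectilinear metric, every partial optimal solution whose clusters all have odd size is transfer optimal.

In the plane, the qualifying unit balls are the parallelograms and the affinely regular hexagons. The same two planes are singled out by a different Fermat–Weber property in [7, Theorem 4.13]. In dimension three there are five unit balls, up to linear equivalence: the cube, the octahedron, the hexagonal bipyramid, the cuboctahedron, and the rhombic dodecahedron.

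The list is not closed under taking maxima of norms. For $\max\{|y_1|+|y_2|+|y_3|,\,|y_4|\}$, the functional $(1,1,1,1)$ is critical and takes both values $1$ and $3$ on vertices of $B$.

## VIII. Conclusion

For convex translation-invariant dissimilarities that are positive away from the origin, we have determined when local minimality of the reduced function is equivalent to transfer optimality. The equivalence holds exactly when adding one pattern never forces a cluster to give up all of its optimal centers. This happens only for rectilinear sums of Chebyshev, range, and total variation norms. For those norms, transfers add nothing to a K-means-type algorithm that chooses well among optimal centers. For every other dissimilarity in the class, transfers improve strict local minima on an open set of data. Constrained centers and dissimilarities that are not translation invariant are not covered here.

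## References

[1] J. A. Hartigan, *Clustering Algorithms*. New York: Wiley, 1975.

[2] S. Z. Selim and M. A. Ismail, "K-means-type algorithms: A generalized convergence theorem and characterization of local optimality," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-6, pp. 81–87, 1984.

[3] M. Telgarsky and A. Vattani, "Hartigan's method: k-means clustering without Voronoi," in *Proc. AISTATS*, 2010.

[4] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, and T. Bendory, "The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it," arXiv:2602.09936, 2026.

[5] M. Li, M. R. Metel, and A. Takeda, "Modified K-means algorithm with local optimality guarantees," in *Proc. ICML*, 2025; arXiv:2506.06990.

[6] R. Durier and C. Michelot, "Geometrical properties of the Fermat–Weber problem," *European J. Oper. Res.*, vol. 20, pp. 332–343, 1985.

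[7] H. Martini, K. J. Swanepoel, and G. Weiss, "The Fermat–Torricelli problem in normed planes and spaces," *J. Optim. Theory Appl.*, vol. 115, pp. 283–314, 2002; arXiv:0707.2592.

[8] J. Hatzl and A. Karrenbauer, "A combinatorial algorithm for the 1-median problem in $\mathbb R^d$ with the Chebyshev norm," *Oper. Res. Lett.*, vol. 38, 2010.

[9] J. Sabol and R. Yoshida, "Tropical Fermat–Weber problems over non-finite data and their inverse formulations," arXiv:2606.27503, 2026.

[10] V. I. Danilov and G. A. Koshevoy, "Discrete convexity and unimodularity—I," *Adv. Math.*, vol. 189, pp. 301–324, 2004.

[11] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.

[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge: Cambridge Univ. Press, 2014.
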